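\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsfonts,amsmath,mathtools,enumerate}

\newcommand{\R}{\mathbb R}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{On stationary points of the cubic model,\\ without the secular equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Cristofari, Dehghan Niri and Lucidi on quadratic
functions with cubic regularization. It says that every stationary point other than a global
minimizer can be improved in closed form, and that repeating this operation yields a global
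minimizer after at most $2(k+1)$ stationary points, where $k$ counts the distinct negative
eigenvalues of the quadratic part. First, we replace the four cases of the original
construction by one step, justified by one inequality. Then, we count the stationary values
by comparing three stationary points directly, with no secular equation and no separate
treatment of singular cases. This gives the sharp bound $2k+1$. Finally, we apply the same
inequality at points that are only approximately stationary.
\end{abstract}

\section{Introduction}\label{sec:intro}
This note concerns the problem
\begin{equation}\label{model}
\min_{s\in\R^n}\ m(s):=c^Ts+\frac12 s^TQs+\frac{\sigma}{3}\norm{s}^3 ,
\end{equation}
whose data are a vector $c\in\R^n$, a symmetric and possibly indefinite matrix
$Q\in\R^{n\times n}$ and a number $\sigma>0$. The norm is Euclidean, and $k$ always denotes
the number of distinct negative eigenvalues of $Q$.

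Problem~\eqref{model} is solved, exactly or not, at every iteration of the regularized Newton
methods of Griewank~\cite{griewank}, Nesterov and Polyak~\cite{np}, and Cartis, Gould and
Toint~\cite{cgt}. A local algorithm applied to it may stop at a saddle point or at a
non-global minimizer. Building on the trust-region results of Lucidi, Palagi and
Roma~\cite{lpr}, Cristofari, Dehghan Niri and Lucidi~\cite{cdl} showed how to recover from
this. Their main result has two parts:
\begin{enumerate}[(I)]
\item from any stationary point that is not globally optimal, an explicit formula leads to a
point where $m$ is smaller;
\item the stationary points have at most $2(k+1)$ different norms and objective values, so
that alternating a local algorithm with (I) solves~\eqref{model} within $2(k+1)$ stationary
points.
\end{enumerate}

The proof of (I) in~\cite{cdl} distinguishes four cases, and relies on the global optimality
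conditions of~\cite{cgt} to show that they are exhaustive. Its main tool is the reflection of
the stationary point along a direction of negative curvature. A reflection does not move a
point that is zero or orthogonal to the direction, and each of these situations needs its own
construction. For (II), the stationarity equations are solved in an eigenbasis of $Q$ and
reduced to a scalar \emph{secular equation}, whose roots are counted by means of second
derivatives and limits at the poles. This technique goes back at least to Forsythe and
Golub~\cite{fg}, and it is also the one used for regularized models in~\cite{hsy,wsx}. It does
not see the stationary points at which $Q+\sigma\norm{s}I$ is singular, which require an
additional argument.

Here we prove both parts from scratch. For (I), we bound the remainder in an expansion of $m$
that Carmon and Duchi~\cite[Section~2.1]{cd} stated at a global minimizer. The bound shows
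that a whole interval of step lengths around the reflection gives descent, so it no longer
matters whether the reflection moves the point. For (II), we use the Cauchy--Schwarz
inequality to show that any three stationary points with different norms enclose a negative
eigenvalue of $Q$, in the sense of Proposition~\ref{prop:separation}. Two stationary points
were compared directly by Gander~\cite{gander}, for constrained least squares, and by Wang,
Song and Xia~\cite{wsx}, who used the Cauchy--Schwarz inequality to order the objective
values. As far as we know, the interval of descent steps and the three-point argument are new.

Section~\ref{sec:stationary} contains the proof of (I) and (II), with $2k+1$ in place of
$2(k+1)$, and recovers the particular formulas of~\cite{cdl}. Section~\ref{sec:inexact} deals
with points where the gradient need not vanish, and Section~\ref{sec:conclusions} concludes.

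\section{Two properties of stationary points}\label{sec:stationary}
For $s\in\R^n$ we write
\[
A(s):=Q+\sigma\norm{s}I,\qquad\text{so that}\qquad \nabla m(s)=c+A(s)s .
\]

\begin{definition}
A point $s\in\R^n$ is \emph{stationary} for problem~\eqref{model} if $A(s)s=-c$.
\end{definition}

Part (I) rests on the following estimate.

\begin{lemma}\label{lem:expansion}
For all $s,d\in\R^n$ and $t\in\R$,
\begin{equation}\label{expansion}
m(s+td)-m(s)=t\,\nabla m(s)^Td+\frac{t^2}{2}\,d^TA(s)d+R,
\end{equation}
where $R=0$ if $\norm{s+td}=\norm{s}$, and in general
\begin{equation}\label{remainder}
0\le R\le\frac{\sigma t^2}{3}\,\norm{d}\,\abs[\big]{2s^Td+t\norm{d}^2}.
\end{equation}
\end{lemma}

\begin{proof}
Put $r:=\norm{s}$, $\rho:=\norm{s+td}$ and $q(x):=c^Tx+\frac12x^TA(s)x$. Then
$m(x)=q(x)+\frac\sigma3\norm{x}^3-\frac{\sigma r}2\norm{x}^2$. The first two terms on the
right of~\eqref{expansion} add up to $q(s+td)-q(s)$, hence
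\begin{equation}\label{exactR}
R=\frac\sigma3(\rho^3-r^3)-\frac{\sigma r}{2}(\rho^2-r^2)=\frac\sigma6(\rho-r)^2(2\rho+r).
\end{equation}
As $2\rho+r\le2(\rho+r)$, we get $0\le R\le\frac\sigma3\abs{\rho-r}\,\abs{\rho^2-r^2}$.
Now use $\abs{\rho-r}\le\abs{t}\norm{d}$ and $\rho^2-r^2=t(2s^Td+t\norm{d}^2)$.
\end{proof}

\begin{theorem}\label{th:escape}
Let $\bar s$ be stationary and $A:=A(\bar s)$. If $A$ is positive semidefinite, then $\bar s$
is a global minimizer. Otherwise, let $d$ be any vector with $\delta:=-d^TAd>0$. Then
$m(\bar s+td)<m(\bar s)$ for every $t\ne0$ such that
\begin{equation}\label{interval}
\abs[\big]{2\bar s^Td+t\norm{d}^2}<\frac{3\delta}{2\sigma\norm{d}} .
\end{equation}
In particular, if $d$ is scaled so that $\norm{d}=1$ and $\bar s^Td\le0$, the point
\begin{equation}\label{step}
\hat s:=\bar s+\Bigl(\frac{\delta}{\sigma}-2\bar s^Td\Bigr)d
\end{equation}
satisfies $m(\hat s)\le m(\bar s)-\delta^3/(6\sigma^2)$.
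\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:expansion} with $\nabla m(\bar s)=0$. The first claim follows from
$R\ge0$. The upper bound on $R$ gives
\[
m(\bar s+td)-m(\bar s)\le
t^2\Bigl(-\frac\delta2+\frac\sigma3\norm{d}\,\abs[\big]{2\bar s^Td+t\norm{d}^2}\Bigr),
\]
which is negative when $t\neq0$ satisfies~\eqref{interval}. For the step~\eqref{step}, the
right-hand side equals $-\delta t^2/6$, and $t\ge\delta/\sigma$.
\end{proof}

This proves (I). The step~\eqref{step} is the reflection used in~\cite{lpr,cdl}, prolonged by
$\delta/\sigma$. A length proportional to the curvature, with a decrease proportional to its
cube, is customary in negative curvature methods (see, e.g.,~\cite{cr}).

\begin{remark}
Theorem~\ref{th:escape} contains the known fact~\cite{griewank,np,cgt} that a stationary
point $\bar s$ is globally optimal exactly when $A(\bar s)$ is positive semidefinite. We did
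not have to assume it.
\end{remark}

The points proposed in~\cite{cdl} are not needed below, but all of them are instances
of~\eqref{interval}. For $v\ne0$, let $H_v:=I-2vv^T/\norm{v}^2$ be the reflection along $v$.

\begin{corollary}[{\cite[Theorem~2]{cdl}}]\label{cor:original}
Let $\bar s$ be stationary and $A:=A(\bar s)$. Then $m(\hat s)<m(\bar s)$ in each of the
following situations:
\begin{enumerate}[(a)]
\item $c^T\bar s>0$ and $\hat s=-\bar s$;
\item $c^T\bar s\le0$, $\kappa:=d^TAd<0$, and one of the following holds:
  \begin{enumerate}[(i)]
  \item $\bar s=0$ and $\hat s=\alpha d$, with $0<\alpha<-3\kappa/(2\sigma\norm{d}^3)$;
  \item $\bar s^Td\ne0$ and $\hat s=H_d\bar s$;
  \item $\bar s\ne0$, $\bar s^Td=0$ and $\hat s=H_z\bar s$, with $z=\bar s+\alpha d$ and
  \[
  \alpha>\frac{c^Td-\sqrt{(c^Td)^2+\kappa\,c^T\bar s}}{\kappa}.
  \]
  \end{enumerate}
\end{enumerate}
\end{corollary}

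\begin{proof}
Item (i) is~\eqref{interval} at $\bar s=0$. Taking the midpoint of the
interval~\eqref{interval} for a direction $v$ shows that $m(H_v\bar s)<m(\bar s)$ whenever
$v^TAv<0$ and $\bar s^Tv\ne0$. Take $v=\bar s$ in (a), where $v^TAv=-c^T\bar s<0$, and $v=d$
in (ii). In (iii) take $v=z$: here $\bar s^Tz=\norm{\bar s}^2>0$, and
$z^TAz=\kappa\alpha^2-2\alpha\,c^Td-c^T\bar s<0$ because $\alpha$ exceeds the larger root of
this concave quadratic.
\end{proof}

We turn to (II). As in~\cite{cdl}, counting values is reduced to counting norms.

\begin{lemma}\label{lem:equal}
If $x$ and $y$ are stationary and $\norm{x}=\norm{y}$, then $m(x)=m(y)$.
\end{lemma}

\begin{proof}
Since $A(x)=A(y)$, Lemma~\ref{lem:expansion} shows that $m(y)-m(x)$ and $m(x)-m(y)$ are both
equal to $\frac12(y-x)^TA(x)(y-x)$.
\end{proof}

The next statement takes the place of the secular equation.

\begin{proposition}\label{prop:separation}
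Let $x$ and $y$ be stationary, with $\norm{x}<\norm{y}$.
\begin{enumerate}[(a)]
\item Some eigenvalue of $-Q$ lies in $(\sigma\norm{x},+\infty)$.
\item If $z$ is stationary and $\norm{y}<\norm{z}$, then some eigenvalue of $-Q$ lies in
$(\sigma\norm{x},\sigma\norm{z})$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a stationary point $s$ with $\norm{s}\ne\norm{y}$, put
$u_s:=(s-y)/(\norm{s}-\norm{y})$. From $A(s)s=-c=A(y)y$ we get
$A(s)(s-y)=(A(y)-A(s))y$, that is,
\begin{equation}\label{quotient}
A(s)u_s=-\sigma y .
\end{equation}
Moreover, by the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
y^T(s-y)\le\norm{y}\,(\norm{s}-\norm{y}).
\end{equation}

(a) By~\eqref{cs}, $y^Tu_x\ge\norm{y}>0$. Hence $u_x^TA(x)u_x=-\sigma y^Tu_x<0$, and
$A(x)=Q+\sigma\norm{x}I$ has a negative eigenvalue.

(b) By~\eqref{cs}, $y^Tu_z\le\norm{y}\le y^Tu_x$, so $w:=u_z-u_x$ satisfies $y^Tw\le0$. The
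matrix $P:=A(x)A(z)=A(z)A(x)$ is symmetric, and~\eqref{quotient} gives
\[
Pw=\sigma\bigl(A(z)-A(x)\bigr)y=\sigma^2(\norm{z}-\norm{x})\,y .
\]
Thus $w^TPw\le0$ and $Pw\ne0$, which is impossible for a positive semidefinite matrix. So $P$
has a negative eigenvalue. This eigenvalue has the form
$(\sigma\norm{x}-\nu)(\sigma\norm{z}-\nu)$ for an eigenvalue $\nu$ of $-Q$, and therefore
$\sigma\norm{x}<\nu<\sigma\norm{z}$.
\end{proof}

Consider now the restart scheme of~\cite{cdl}. It assumes a local algorithm that returns a
stationary point where $m$ is no larger than at its starting point. If the returned point
$\bar s$ has $A(\bar s)$ positive semidefinite, the scheme stops. If not, the local algorithm
is run again from~\eqref{step}, or from any other point where $m$ is smaller than
$m(\bar s)$.

\begin{corollary}\label{cor:count}
The stationary points of problem~\eqref{model} have at most $2k+1$ different norms and at
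most $2k+1$ different objective values. The restart scheme stops at a global minimizer after
computing at most $2k+1$ stationary points.
\end{corollary}

\begin{proof}
Suppose that $\sigma\norm{s}$ takes values $0\le\lambda_1<\dots<\lambda_{2k+2}$ at stationary
points. By Proposition~\ref{prop:separation}, each of the $k+1$ disjoint intervals
\[
(\lambda_1,\lambda_3),\ (\lambda_3,\lambda_5),\ \dots,\ (\lambda_{2k-1},\lambda_{2k+1}),\
(\lambda_{2k+1},+\infty)
\]
contains an eigenvalue of $-Q$ (if $k=0$, only the last interval is present). But $-Q$ has
just $k$ distinct positive eigenvalues. This bounds the number of norms and, by
Lemma~\ref{lem:equal}, the number of values. By Theorem~\ref{th:escape}, the scheme produces
strictly decreasing stationary values and stops only at a global minimizer.
\end{proof}

The proof of (I) and (II) is now complete. We add two comments on the bound.

\begin{remark}
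No matrix was inverted, so stationary points with $A(s)$ singular are counted along with the
others. The proof of~\cite[Proposition~1]{cdl} finds at most $2k+1$ positive roots of the
secular equation and adds one for the origin, but it leaves out the nonzero points with
$A(s)$ singular. For example, if $n=1$, $c=0$, $Q=-1$ and $\sigma=1$, that equation has no
root, while $s=\pm1$ are stationary. Corollary~\ref{cor:count} shows that the bound stated
in~\cite{cdl} is nevertheless true.
\end{remark}

\begin{remark}
The number $2k+1$ of norms and of values is attained for every $k$. For $k=0$ this holds
because $m$ is coercive and so has a minimizer. For $k\ge1$, take $n=k$, $\sigma=1$,
$Q=-\operatorname{diag}(1,\dots,k)$, and $c$ with nonzero entries and $\norm{c}<1/4$. The
function $\lambda\mapsto\norm{(Q+\lambda I)^{-1}c}-\lambda$ is positive at $0$, is negative at
$\frac12,\frac32,\dots,k+\frac12$, and tends to $+\infty$ at $1,\dots,k$. It therefore has
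$2k+1$ positive zeros $\lambda$, each giving a stationary point $-(Q+\lambda I)^{-1}c$ of
norm $\lambda$. The corresponding values are different, since stationary values decrease
strictly with the norm~\cite{wsx}. Indeed, for stationary $x$ and $y$,
writing~\eqref{expansion} and~\eqref{exactR} in both directions and subtracting gives
\[
m(x)-m(y)=\frac{\sigma}{12}\,(\norm{y}-\norm{x})
\Bigl(3\norm{y-x}^2-(\norm{y}-\norm{x})^2\Bigr),
\]
which is positive if $\norm{y}>\norm{x}$.
\end{remark}

\section{Extension to inexact stationary points}\label{sec:inexact}
An actual local algorithm only makes the gradient small. Since Lemma~\ref{lem:expansion} holds
at every point, the step~\eqref{step} can be used unchanged.

\begin{theorem}\label{th:inexact}
Let $\bar s\in\R^n$, and let $d$ be a unit vector with $\bar s^Td\le0$ and
$\delta:=-d^TA(\bar s)d>0$. If $\nabla m(\bar s)^Td\le\epsilon<\delta^2/(6\sigma)$, then the
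point~\eqref{step} satisfies
\[
m(\hat s)\le m(\bar s)-\frac\delta\sigma\Bigl(\frac{\delta^2}{6\sigma}-\epsilon\Bigr)
<m(\bar s).
\]
\end{theorem}

\begin{proof}
With $t:=\delta/\sigma-2\bar s^Td\ge\delta/\sigma$, Lemma~\ref{lem:expansion} gives
\[
m(\hat s)-m(\bar s)\le t\Bigl(\epsilon-\frac{\delta t}{6}\Bigr)
\le t\Bigl(\epsilon-\frac{\delta^2}{6\sigma}\Bigr)
\le\frac\delta\sigma\Bigl(\epsilon-\frac{\delta^2}{6\sigma}\Bigr).\qedhere
\]
\end{proof}

The inexact result of~\cite{cdl} follows from the same lemma.

\begin{proposition}[{\cite[Theorem~3]{cdl}}]\label{prop:inexact}
Let $\bar s\in\R^n$, $A:=A(\bar s)$ and $g:=\nabla m(\bar s)$. Then $m(\hat s)<m(\bar s)$ in
each of the following situations:
\begin{enumerate}[(a)]
\item $c^T\bar s>0$ and $\hat s=-\bar s$;
\item $d^TAd<-\epsilon_2\norm{d}^2$ with $\epsilon_2\ge0$, and one of the following holds:
  \begin{enumerate}[(i)]
  \item $\bar s=0$, $c^Td\le0$ and $\hat s=\alpha d$, with
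  $0<\alpha<-3d^TQd/(2\sigma\norm{d}^3)$;
  \item $\bar s^Td\ne0$, $\epsilon_2\ge\abs{g^Td}/\abs{\bar s^Td}$ and $\hat s=H_d\bar s$;
  \item $\bar s\ne0$, $\bar s^Td=0$, $g^Td\ge0$,
  $\epsilon_2>\abs{g^T\bar s}/\norm{\bar s}^2$ and $\hat s=H_z\bar s$, where
  $z=\bar s+\alpha d$ and $\alpha>0$ is such that $z^TAz<-\epsilon_2\norm{z}^2$.
  \end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Item (a) follows from $m(-\bar s)-m(\bar s)=-2c^T\bar s$. In (i),
Lemma~\ref{lem:expansion} gives
$m(\alpha d)-m(0)\le\alpha^2\bigl(\frac12d^TQd+\frac\sigma3\alpha\norm{d}^3\bigr)<0$.
For a reflection along a vector $v$ with $\bar s^Tv\ne0$ we have $R=0$,
and~\eqref{expansion} becomes
\[
m(H_v\bar s)-m(\bar s)=\frac{2(\bar s^Tv)^2}{\norm{v}^2}
\Bigl(\frac{v^TAv}{\norm{v}^2}-\frac{g^Tv}{\bar s^Tv}\Bigr).
\]
Take $v=d$ in (ii) and $v=z$ in (iii). The first quotient in the parentheses is smaller than
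$-\epsilon_2$. The second is at least $-\epsilon_2$: in (ii) by assumption, and in (iii)
because $g^Tz\ge g^T\bar s$ and $\bar s^Tz=\norm{\bar s}^2$.
\end{proof}

In (iii), every sufficiently large $\alpha$ is admissible, since $z/\alpha\to d$. The
hypothesis $c^T\bar s\le0$, which is part of (b) in~\cite{cdl}, was not needed.

\begin{remark}
Suppose we only know that $\norm{\nabla m(\bar s)}\le\epsilon$, and let $\norm{d}=1$.
Item (b)(ii) guarantees descent for $\delta>\epsilon/\abs{\bar s^Td}$, a threshold that grows
without bound as $\bar s^Td\to0$. Theorem~\ref{th:inexact} guarantees descent for
$\delta>\sqrt{6\sigma\epsilon}$, whatever the size of $\bar s^Td$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
The theorem of Cristofari, Dehghan Niri and Lucidi follows from two elementary facts. The
remainder estimate~\eqref{remainder} gives a single closed-form step that improves every
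non-global stationary point, and it also yields the global optimality conditions and the
inexact statements. The comparison of three stationary points in
Proposition~\ref{prop:separation} shows that there are at most $2k+1$ stationary values,
which is the best possible bound. We have not tested the step~\eqref{step} numerically, and
its performance within a cubic regularization method remains to be studied.

\end{document}
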